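# Dueling Bandit under Mixed Attack: The Price of Resisting Pre-Action and Post-Action Manipulation Together

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feedback in a dueling bandit can be corrupted before or after the learner selects a pair. We show that defenses against these two attacks cannot be combined at additive cost. Consider $K$ arms, horizon $T$, and a Condorcet winner with gap at least $\Delta\le 1/4$, and let regret count selections of other arms. The attacker makes at most $A$ post-action flips, where $A$ is known, and tampers in advance with an unknown expected number $C$ of rounds. Against either attack alone, one algorithm has expected regret $O(K\ln T/\Delta^2+(KA+C)/\Delta)$. Against both together, the smallest $B$ for which expected regret $B+\lambda C/\Delta$ can be guaranteed is**

$$\Theta\Big(\frac{K\ln T}{\Delta^2}+\frac{KA}{\Delta}\cdot\frac{\ln T}{\ln\lambda}\Big),$$

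**provided that this quantity is polynomially smaller than $T$ and $\lambda$ lies between an absolute constant and a small power of $T$. The cost is incurred even when nobody attacks. When $\lambda\to\infty$ and $A\lambda=T^{o(1)}$, we also determine the exact leading constant of the attack-free regret on every fixed instance. It is the classical constant, with likelihood ratios clipped at a level set by $(\ln\lambda)/A$.**

***Index Terms*—dueling bandit, adversarial attack, regret lower bound, defense.**

## I. Introduction

In a dueling bandit problem [2], a learner repeatedly selects two arms and observes which one wins. If some arm beats every other arm, RUCB [3] finds it with logarithmic regret. Komiyama et al. [4] determined the optimal constant in front of the logarithm. These guarantees assume honest feedback.

A *pre-action* attacker alters outcomes before it knows which pair will be selected. The model originates in multi-armed bandits [5], and Agarwal et al. [6] brought it to dueling bandits. Saha and Gaillard [7] obtained logarithmic regret plus a term linear in the corruption, without knowing its amount. Such defenses explore at random times, which the attacker cannot anticipate.

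A *post-action* attacker sees the pair first, so random timing does not hinder it. Lyu, Yang, Liu and Lai [1] showed that $O(K\ln T)$ flips steer RUCB to any target arm. For a known budget $A$ they proposed AA-RUCB, with stated regret $O(K^2\ln T+A\sqrt{\ln T})$. In stochastic multi-armed bandits a known budget costs an additive $\Theta(KA)$ [8], and there is a nearly tight analogue for linear dueling bandits [9].

The paper [1] contrasts the two attackers, but nothing prevents one adversary from using both methods. We ask whether the guarantee of [1] can be strengthened to tolerate pre-action corruption as well, at a cost linear in that corruption. It cannot, for any algorithm. Pre-action corruption can install a false winner, and a few flips can then keep it in place.

Our contributions are as follows.

1. **Lower bound.** If the penalty per tampered round is $\lambda/\Delta$, the attack-free regret must be $\Omega(KA\ln T/(\Delta\ln\lambda))$ on some instance, in the parameter range stated in the abstract (Theorem III.2). For constant $\lambda$, the budget $A$ multiplies $\ln T$.
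2. **Matching defense.** An algorithm that knows neither the gaps nor $C$ matches this bound in $K,T,A,\Delta$ and $\lambda$ (Corollary IV.3). With another tuning, it resists each attack separately at additive cost (Corollary IV.2). The extra factor therefore comes from the combination.
3. **Exact constant.** For $\lambda\to\infty$ and $A\lambda=T^{o(1)}$, we find the optimal attack-free regret of every fixed instance up to a factor $1+o(1)$ (Theorems III.3 and IV.4).

Algorithms for adversarial bandits with corrupted observations face a similar combination of adversaries. Their bounds contain $\sqrt T$ and a corruption term $KA\ln T$ [10], or $dA\ln(dT)$ in dimension $d$ [11]. The lower bound recorded in [11] is $\Omega(dA)$. A simplified form of our attack shows that a logarithmic factor is necessary there too (Proposition V.1).

Several ingredients come from earlier work. Imitating a false preference matrix is the attack of [1]. Geometrically growing time windows appear in the lower bound of Auer and Chiang [13], and clipped likelihood ratios are due to Huber [14]. Our nomination step uses antisymmetry as in [15].

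The algorithm closest to ours is that of Jin and Zhou [12], for Gaussian bandits under pre-action corruption only. They keep a reference arm, explore at a rate inverse to a mixture of likelihood ratios, and control a wrong reference arm by a potential argument. Our defense and its analysis share that structure. We add the clipping, a handicap of $A$ outcomes, and a potential that accounts for unspent flips.

Section II defines the model. Section III gives the attack and the lower bounds, and Section IV gives the defense. Section V works out consequences, and Section VI concludes.

## II. Problem Formulation

### A. Dueling Bandit Problem

There are $K\ge2$ arms. Arm $i$ beats arm $j$ with probability $p_{ij}=1-p_{ji}$. Every instance $\mathbf P=[p_{ij}]$ has a Condorcet winner. When a single instance is under discussion we call its winner arm 1, so that $\Delta_i:=p_{1i}-\frac12>0$ for $i\ne1$. The instance *has gap at least $\Delta$* if $\Delta_i\ge\Delta>0$ for all $i\ne1$.

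In round $t$ the learner selects $(a_c(t),a_d(t))$. Comparing an arm with itself is allowed and reveals nothing. We use the convergence regret of [1]:

$$R(T)=\sum_{t=1}^T\big(\mathbb 1\{a_c(t)\ne1\}+\mathbb 1\{a_d(t)\ne1\}\big).\tag{1}$$

The *clean regret* $R_0(\mathbf P)$ is $\mathbb E R(T)$ when there is no attack.

### B. Mixed Attack

Each round has four steps.

1. Independently of the past, nature draws a table $Z^t$ with $Z^t_{ij}\sim\mathrm{Bernoulli}(p_{ij})$ and $Z^t_{ji}=1-Z^t_{ij}$.
2. The attacker sees the past and $Z^t$, and may replace $Z^t$ by another table. If it does, the round is *tampered* and $c_t=1$. Otherwise $c_t=0$.
3. The learner selects a pair, using its own history and fresh randomness.
4. The attacker sees the pair and may *flip* the corresponding entry. The learner observes only the resulting bit.

Fix an integer $A\ge1$, known to the learner. An *$A$-attack* makes at most $A$ flips. Its pre-action cost is $C=\mathbb E\sum_{t\le T}c_t$, which the learner does not know. The model of [1] is the case $C=0$.

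### C. Clipped Divergence

Let $\mathrm{kl}$ denote Bernoulli relative entropy. For $s>0$, define

$$d_s(p,q)=\min_{v\in[0,1]}\{\mathrm{kl}(v,q)+s|p-v|\}.\tag{2}$$

This is the cheapest way for a coin of bias $q$ to look like one of bias $p$. Chance moves it to $v$, and flips, priced at $s$ each, do the rest. From the definition, $d_s(p,q)\le\min\{\mathrm{kl}(p,q),s|p-q|\}$, and $d_{bs}\le b\,d_s$ for $b\ge1$.

For $p=\frac12+g$ with $g\ge0$, write $d_s(p)=d_s(p,\frac12)$. Set $d_s(p)=0$ for $p<\frac12$. Differentiation shows that, for $g\ge 0$, the minimizer is $v=(1+\theta)/2$ with $\theta=\min\{\tanh(s/2),2g\}$. Hence

$$d_s(p)=p\ln(1+\theta)+(1-p)\ln(1-\theta)=\max_{0\le u\le s}\{ug-\ln\cosh(u/2)\}.\tag{3}$$

Using $\ln\cosh(u/2)\le u^2/8$ at $u=\min\{s,4g\}$, we obtain

$$g^2\min\{1,s\}\le\tfrac g2\min\{s,4g\}\le d_s(p)\le\min\{1,s\}.\tag{4}$$

Let $r_1=1$ and $r_j=2$ for $j\ne1$. This is the regret of comparing arm $j$ with a suboptimal arm. Define

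$$V_s(\mathbf P)=\sum_{i\ne1}\kappa_i,\qquad \kappa_i=\min_{j:\,p_{ji}>1/2}\frac{r_j}{d_s(p_{ji})}.\tag{5}$$

As $s\to\infty$ this becomes the constant of [4], written for the regret (1). If $\mathbf P$ has gap at least $\Delta$, then (4) gives

$$\max\{1,1/s\}\le V_s(\mathbf P)\le K\max\{1,1/s\}/\Delta^2.\tag{6}$$

## III. Mixed Attack on Any Learner

### A. Overview

Suppose the attacker imitates a false instance for $t$ rounds by tampering. It then maintains the imitation by flipping only the comparisons that would expose it. The pre-action cost is proportional to $t$, so a learner with penalty factor $\lambda$ must escape by about round $\lambda t$. It must therefore explore enough in $(t,\lambda t]$ to exhaust $A$ flips.

The learner does not know $t$, so it must do this in each of about $\ln T/\ln\lambda$ disjoint windows. The attacker spends its flips once, but the learner pays for them in every window.

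### B. Proposed Attack Strategy

Let $\mathbf Q$ be the true instance and $\mathbf P$ the imitated one. Choose $\rho\in(0,1]$ such that

$$(1-\rho)q_{ij}\le p_{ij}\quad\text{for all }i\ne j.\tag{7}$$

The value $\rho=1$ always works. Then $\mathbf P=(1-\rho)\mathbf Q+\rho\mathbf P'$ for some preference matrix $\mathbf P'$. Let $v_{ij}=1-v_{ji}$ attain the minimum in $d_s(p_{ij},q_{ij})$.

The attack with switching time $t$ has two stages.

- In each of the first $t$ rounds, with probability $\rho$, replace the table by a fresh draw from $\mathbf P'$.
- Afterwards, pass the selected outcome through the following *channel* until $A$ flips have been made. If $i$ beat $j$ and $v_{ij}>p_{ij}$, flip the outcome with probability $1-p_{ij}/v_{ij}$.

This is an $A$-attack with $C\le\rho t$. On a Bernoulli$(v_{ij})$ input, the channel outputs Bernoulli$(p_{ij})$ and flips with probability $|p_{ij}-v_{ij}|$. Its actual input is Bernoulli$(q_{ij})$, so the attacker leaves part of the imitation to chance. This is what yields the exact constant.

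### C. Regret Lower Bounds

**Lemma III.1.** *Let $\mathbf P$ and $\mathbf Q$ have different Condorcet winners, let $\rho$ satisfy (7), and let $B,\mu\ge1$. Suppose that $R_0(\mathbf P)\le B$, and that $\mathbb ER(T)\le B+\mu C/\rho$ on $\mathbf Q$ under every $A$-attack. Let $n_{ij}$ be the expected number of comparisons of $i$ and $j$ on $\mathbf P$ without attack. Then, for $0<\varepsilon\le\frac14$ and $s=\ln(2\mu/\varepsilon)/A$,*

$$\sum_{i<j}n_{ij}\,d_s(p_{ij},q_{ij})\ge(1-2\varepsilon)\ln\frac{T}{\lceil B/\varepsilon\rceil}-\ln\frac{2\mu}{\varepsilon}-2.$$

*Proof.* See Appendix A. □

The proof cuts the horizon into random windows, each of which would consume $A$ flips. The logarithmic length of a window can rarely exceed $\ln\mu$ plus the evidence collected in it by much. Summing over the windows prices each flip at about $(\ln\mu)/A$.

We first apply the lemma to guarantees of the form

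$$\mathbb ER(T)\le B+\lambda C/\Delta\quad\text{for all instances with gap at least }\Delta\text{ and all }A\text{-attacks}.\tag{8}$$

**Theorem III.2.** *Let $\Delta\le\frac14$ and $B,\lambda\ge1$. Let $\mathbf P^\circ$ be the instance in which arm 1 beats every other arm with probability $\frac12+\Delta$ and all other pairs tie. Every learner satisfying (8) has*

$$R_0(\mathbf P^\circ)\ge(K-1)\,\Gamma\,\max\Big\{\frac1{22\Delta^2},\frac{A}{2\Delta\ln(32\lambda)}\Big\},\qquad \Gamma=\frac12\ln\frac T{5B}-\ln(32\lambda)-2.$$

*Proof.* See Appendix B. □

For the exact constant, fix $K$ and let $A$ and $\lambda$ depend on $T$, with

$$\lambda\to\infty,\qquad A\lambda=T^{o(1)},\qquad s:=(\ln\lambda)/A.\tag{9}$$

The ratio $s$ need not converge. Call a sequence of learners *$\lambda$-robust* if, for each fixed instance, there are $B_T=T^{o(1)}$ and $\mu_T=\lambda^{1+o(1)}$ such that $\mathbb ER(T)\le B_T+\mu_TC$ under every $A$-attack.

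**Theorem III.3.** *Under (9), every $\lambda$-robust sequence of learners satisfies*

$$R_0(\mathbf P)\ge(1-o(1))\,V_s(\mathbf P)\ln T$$

*on every fixed instance $\mathbf P$.*

*Proof.* See Appendix C. □

The proof applies Lemma III.1 once for each suboptimal arm, with an alternative in which that arm narrowly wins. It uses $\rho=1$, so its attacks tamper with at most $t$ rounds surely, and not only in expectation.

## IV. Defense

Our defense, Clipped-Evidence Auditing (CEA), nominates an incumbent and plays it against itself. At random times it *probes* a challenger by comparing it with the incumbent. If the incumbent has $x$ wins and $y$ losses against that challenger, the evidence in its favor is

$$W(x,y)=\int_0^{\bar\theta}\theta\,(1+\theta)^{x-A}(1-\theta)^{y+A}\,d\theta,\qquad\bar\theta=\tanh(s/2).\tag{10}$$

The shift by $A$ concedes $A$ outcomes to the challenger, much like the padding in AA-RUCB. The upper limit $\bar\theta$ ensures that one flip changes $W$ by a factor of at most $e^s$.

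**Algorithm 1** *Clipped-Evidence Auditing (CEA)*

Input: budget $A$ and clipping level $s>0$.

Set $x_{wi}=y_{wi}=0$ for all $w\ne i$. These counters are never reset.

For phases $r=1,2,\dots$, with $m=m_r=2^r$:

1. **Nomination.** Set $G\equiv0$ and $\eta=\frac2K\sqrt{(\ln K)/m}$. Repeat $Km$ times:
   - Let $\nu(i)\propto e^{\eta G(i)}$. Independently draw $I$ uniformly and $J\sim\nu$, and compare them.
   - If $I\ne J$, add $K/2$ to $G(I)$ when $I$ is reported to win, and $-K/2$ otherwise.
2. Draw the incumbent $w$ from the average of these $Km$ distributions $\nu$.
3. **Audit.** In each round:
   - Probe $i\ne w$ with probability $\pi_i=\min\{1/K,\,1/W(x_{wi},y_{wi})\}$. With the remaining probability, play $(w,w)$.
   - After a probe, increment $x_{wi}$ if $w$ is reported to win, and $y_{wi}$ otherwise.
   - End the phase if some challenger has been probed at least $m$ times in this phase and has won at least half of those probes.

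For $i\ne1$, put $\theta_i=\min\{\bar\theta,2\Delta_i\}$, $L_i=\ln(2eT/\theta_i^2)$ and $\ell_i=L_i+\ln(2L_i)$.

**Theorem IV.1.** *There is an absolute constant $c\ge1$ with the following property. On every instance with gap at least $\Delta$, and under every attack that makes at most $a\le A$ flips, CEA satisfies*

$$\mathbb ER(T)\le\sum_{i\ne1}\frac{\ell_i+2}{d_s(p_{1i})}+c\Big[\frac{K\ln(K/\Delta)}{\Delta^2}+\frac{(1+s)KA}{\Delta}+\frac{(s+e^{sa})C}{\Delta}\Big].$$

*Proof.* See Appendix D. □

With the correct incumbent, $\ln W$ grows by about $d_s(p_{1i})$ per probe until $W$ reaches $T$. With a wrong incumbent, we track a potential that already credits the attacker with its unspent flips. Flips cannot increase this potential, a tampered round adds at most $2e^{sa}$ in expectation, and honest rounds drain it.

**Corollary IV.2** (one attack at a time). *Let the instance have gap at least $\Delta$, and let $T\ge K/\Delta$. Under every $A$-attack that either never flips or never tampers, CEA with $s=1$ has*

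$$\mathbb ER(T)=O\big(K\ln T/\Delta^2+(KA+C)/\Delta\big).$$

**Corollary IV.3** (both attacks). *Fix $\gamma\in(0,1)$, and let $T$ be sufficiently large in terms of $\gamma$. Suppose that $\Delta\le\frac14$, $4c^2\le\lambda\le T^{\gamma/4}$, and*

$$B^\circ:=\frac{K\ln T}{\Delta^2}+\frac{KA\ln T}{\Delta\ln\lambda}\le T^{1-\gamma}.$$

*Then CEA, tuned using only $A$ and $\lambda$, satisfies (8) with $B=O(B^\circ)$. Every learner satisfying (8) has $B=\Omega(\gamma B^\circ)$. The implied constants are absolute.*

*Proof of both corollaries.* See Appendix E. □

To reach the exact constant, each challenger should be tested against its most cost-effective opponent, which need not be the incumbent. A short preliminary stage finds these opponents.

**Theorem IV.4.** *Under (9), there is a $\lambda$-robust sequence of learners with*

$$R_0(\mathbf P)=(1+o(1))\,V_s(\mathbf P)\ln T$$

*on every fixed instance $\mathbf P$.*

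*Proof.* See Appendix F. □

## V. Examples and Consequences

### A. Two Arms

For $K=2$ and $p=p_{12}<1$, the optimal coefficient of $\ln T$ is $1/d_s(p)$. It equals the classical $1/\mathrm{kl}(p,\frac12)$ exactly when $\lambda\ge(p/(1-p))^A$. A learner that keeps the classical constant must thus let each flip multiply its pre-action penalty by about the odds of the duel. For $p=0.6$, formula (3) gives the following values.

| $s=(\ln\lambda)/A$ | $\ge\ln1.5$ | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|
| Coefficient of $\ln T$ | 49.7 | 66.6 | 114.3 | 1012.7 |

### B. Large Budgets

If $s\to0$ in (9), then $d_s(p)\sim s(p-\frac12)$. The optimal clean regret is then

$$(1+o(1))\,\frac{A\ln T}{\ln\lambda}\sum_{i\ne1}\ \min_{j:\,p_{ji}>1/2}\frac{r_j}{p_{ji}-1/2}.$$

The experiments of [1] use $A=\Theta(\sqrt T)$, which Theorem III.2 covers. For such $A$ and fixed $K$ and $\Delta\le\frac14$, any learner satisfying (8) with $B=O(\ln T+A\sqrt{\ln T})$ must have $\lambda\ge\exp(\Omega(\sqrt{\ln T}))$.

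### C. Adversarial Multi-Armed Bandits

**Proposition V.1.** *Consider $K\ge2$ arms with rewards in $[0,1]$ fixed in advance. An attacker sees each pull and may change the observed reward in at most $A$ rounds. If $T/(KA)$ exceeds an absolute constant, then every learner, even one that knows $A$, has worst-case expected regret $\Omega(KA\ln(T/(KA)))$ on the true rewards.*

*Proof.* See Appendix G. □

The term $KA\ln T$ of [10] therefore has the optimal order when $KA\le T^{1-\gamma}$ for a fixed $\gamma>0$.

## VI. Conclusion

Each of the two attacks can be resisted at additive cost. Resisting them together forces the learner to pay for the post-action budget about $\ln T/\ln\lambda$ times. We have determined this cost up to constants in the range of Corollary IV.3, and exactly in the regime (9). The exact constant remains open when $\lambda$ is bounded, and when $A$ or $\lambda$ is a power of $T$.

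## Appendix

### A. Proof of Lemma III.1

Put $t_0=\lceil B/\varepsilon\rceil$. We may assume $t_0<T$, since otherwise the right side is negative.

*A reference experiment.* In every round, draw a hidden outcome for the selected pair from $[v_{ij}]$. Pass it through the channel of Section III-B, with no limit on flips, and show the output to the learner. The learner's view then has the same law as on $\mathbf P$ without attack. Below, $\mathbb E$ refers to this experiment.

Let $F(t)$ count the flips up to round $t$. Let $\Lambda(t)$ be the log-likelihood ratio of the hidden outcomes up to round $t$, under $[v_{ij}]$ against $\mathbf Q$. By the choice of $v_{ij}$,

$$\mathbb E\Lambda(T)+s\,\mathbb EF(T)=\sum_{i<j}n_{ij}\,d_s(p_{ij},q_{ij}).\tag{11}$$

*One window.* Fix $t\in[t_0,T)$. Let $\sigma_t$ be the round of the $A$-th flip after $t$, or $T$ if there is none. Define

$$\Lambda_t=\Lambda(\sigma_t)-\Lambda(t),\qquad Y_t=\ln(\sigma_t/t)-\Lambda_t.$$

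Let $H_t$ be the event that at least half of the $2\sigma_t$ arm selections up to round $\sigma_t$ equal the winner of $\mathbf P$.

Now run the attack with switching time $t$ on $\mathbf Q$, and write $\mathbb E'$ for its expectation. In both experiments, record the learner's view up to $\sigma_t$ and the channel inputs in $(t,\sigma_t]$. The first $t$ rounds have the same law in both. Later rounds differ only in the law of the channel inputs. So each record of positive reference probability has, under the attack, that probability multiplied by $e^{-\Lambda_t}$.

On $H_t$, the regret for $\mathbf Q$ is at least $\sigma_t$. Therefore

$$\mathbb E[e^{Y_t}\mathbb 1_{H_t}]\le\frac{\mathbb E'[\sigma_t\mathbb 1_{H_t}]}{t}\le\frac{B+\mu t}{t}\le\frac54\mu.$$

Put $\beta=\ln(\mu/\varepsilon)$. Since $z^+\le e^{z-1}$,

$$\mathbb E[(Y_t-\beta)^+\mathbb 1_{H_t}]\le\varepsilon/2.\tag{12}$$

*Covering the horizon.* Let $\tau_1=t_0$. Let $\tau_{k+1}$ be the smallest number of the form $2^gt_0$, with $g$ an integer, that is at least $\sigma_{\tau_k}$. Stop at the first $N$ with $\tau_{N+1}\ge T$.

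The windows $(\tau_k,\sigma_{\tau_k}]$, $k\le N$, are disjoint. All but possibly the last contain $A$ flips, so $N\le1+F(T)/A$. Also $\tau_{k+1}\le2\sigma_{\tau_k}$.

Let $\Lambda^\#=\sum_{k\le N}\Lambda_{\tau_k}$ and $\mathcal G=\{2^gt_0:g\ge0\}\cap[t_0,T)$. Summing $\ln(\tau_{k+1}/\tau_k)\le\ln2+Y_{\tau_k}+\Lambda_{\tau_k}$ gives

$$\ln(T/t_0)\le\Lambda^\#+N(\beta+\ln2)+\sum_{t\in\mathcal G}(Y_t-\beta)^+.\tag{13}$$

Whether a round lies in one of the windows is determined by earlier rounds. Each increment $\xi$ of $\Lambda$ has nonnegative conditional mean, and $e^{-\xi}$ has conditional mean at most 1. Hence $\mathbb E\Lambda^\#\le\mathbb E\Lambda(T)$ and $\mathbb Ee^{-\Lambda^\#}\le1$. Since $z^+\le z+e^{-z}$, we get $\mathbb E(\Lambda^\#)^+\le\mathbb E\Lambda(T)+1$.

Let $H$ be the event that the regret for $\mathbf P$ is at most $t_0$. By Markov's inequality, $H$ has probability at least $1-\varepsilon$. Moreover, $H\subseteq H_t$ for every $t\in\mathcal G$. Multiply (13) by $\mathbb 1_H$ and take expectations. Using (12) and $|\mathcal G|\le1+2\ln(T/t_0)$, we obtain

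$$(1-\varepsilon)\ln\frac T{t_0}\le\mathbb E\Lambda(T)+1+\Big(1+\frac{\mathbb EF(T)}A\Big)\ln\frac{2\mu}\varepsilon+1+\varepsilon\ln\frac T{t_0}.$$

Together with (11), this proves the lemma. □

### B. Proof of Theorem III.2

Assume $\Gamma>0$, as otherwise there is nothing to prove. Fix $i\ne1$. Obtain $\mathbf Q$ from $\mathbf P^\circ$ by letting $i$ beat every other arm with probability $\frac12+\Delta$. Then $\mathbf Q$ has gap $\Delta$. Condition (7) holds with $\rho=4\Delta$, because $(1-4\Delta)(\frac12+\Delta)\le\frac12-\Delta$.

Apply Lemma III.1 with $\mu=4\lambda$ and $\varepsilon=\frac14$. Then $s=\ln(32\lambda)/A$, and the right side of the lemma is at least $\Gamma$. Only pairs containing $i$ contribute to the left side. For these pairs, $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ gives

$$d_s(p^\circ_{ij},q_{ij})\le\min\{22\Delta^2,\,2\Delta s\}.$$

Thus $\sum_{j\ne i}n_{ij}\ge\Gamma/\min\{22\Delta^2,2\Delta s\}$. Finally, $R_0(\mathbf P^\circ)\ge\sum_{i\ne1}\sum_{j\ne i}n_{ij}$. □

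### C. Proof of Theorem III.3

Fix $\varepsilon,\delta\in(0,\frac14]$. We first show that, for $p\ge\frac12$,

$$d_s(p,\tfrac12-\delta)\le d_s(p)+4\delta\min\{1,s\}.\tag{14}$$

Let $v$ attain $d_s(p)$. If $s\ge1$, keep $v$. The relative entropy then rises by at most $-\ln(1-2\delta)\le4\delta$. If $s<1$, use $(1-2\delta)v$ instead. By data processing, $\mathrm{kl}((1-2\delta)v,\frac12-\delta)\le\mathrm{kl}(v,\frac12)$, while the second term in (2) rises by at most $2\delta s$. This proves (14).

Fix $i\ne1$. Obtain $\mathbf Q$ from $\mathbf P$ by setting $q_{ij}=\frac12+\delta$ for every $j\ne i$ with $p_{ij}\le\frac12$. The winner of $\mathbf Q$ is $i$.

Apply Lemma III.1 with $\rho=1$, a common $B=T^{o(1)}$ for the two instances, and $\mu=\lambda^{1+o(1)}$, which we may take to be at least $\lambda$. By (9), the clipping level in the lemma is $(1+o(1))s$, and $\ln\mu=o(\ln T)$. Using $d_{bs}\le b\,d_s$, (14) and $\sum_{j\ne i}n_{ij}\le R_0(\mathbf P)$, we obtain

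$$\sum_{j:\,p_{ji}>1/2}n_{ij}\,d_s(p_{ji})\ge(1-2\varepsilon-o(1))\ln T-4\delta\min\{1,s\}R_0(\mathbf P).$$

Multiply by $\kappa_i$, use $\kappa_id_s(p_{ji})\le r_j$, and sum over $i\ne1$. Each pair is counted at most once, for its losing arm, so the left sides sum to at most $R_0(\mathbf P)$. With $\Delta=\min_i\Delta_i$, (6) now gives

$$(1+4\delta K/\Delta^2)\,R_0(\mathbf P)\ge(1-2\varepsilon-o(1))\,V_s(\mathbf P)\ln T.$$

Since $\varepsilon$ and $\delta$ are arbitrary, the theorem follows. □

### D. Proof of Theorem IV.1

For the analysis, let the algorithm continue after round $T$ without attack. Let $E_r$ be the event that phase $r$ starts by round $T$. Let $A_r$ and $C_r$ count its flips and tampered rounds, and put $D_r=2A_r+4C_r/K$. Then $\sum_r\mathbb ED_r\le2A+4C/K$.

We repeatedly use one fact: given the past, the selected pair is independent of the current table, both before and after tampering. In Steps 1 and 2 we condition on the history at the start of the phase.

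**Step 1: nomination.** Suppose $m\ge\ln K$. Let $\hat g_t$ be the vector added to $G$ in round $t$, so that $\eta|\hat g_t(i)|\le1$. The usual exponential-weights calculation, based on $e^z\le1+z+z^2$ for $z\le1$, gives

$$\sum_t\big(\hat g_t(1)-\langle\nu_t,\hat g_t\rangle\big)\le\frac{\ln K}\eta+\eta\sum_t\langle\nu_t,\hat g_t^2\rangle.$$

Since $\mathbb E\langle\nu_t,\hat g_t^2\rangle\le K/4$, the right side has expectation at most $K\sqrt{m\ln K}$.

If $o_t$ indicates a reported win of $I$, the summand on the left equals

$$K\big(\mathbb 1\{I=1\}-\nu_t(I)\big)\,\mathbb 1\{I\ne J\}\,(o_t-\tfrac12).$$

With nature's outcome in place of $o_t$, its conditional mean is

$$\sum_{j\ne1}\nu_t(j)\Delta_j-\sum_{i\ne j}\nu_t(i)\nu_t(j)(p_{ij}-\tfrac12)\ge\Delta(1-\nu_t(1)),$$

because the double sum vanishes by antisymmetry. After averaging over $I$, tampering changes the summand by at most $2c_t$. A flip changes it by at most $K$. Summing over the $Km$ rounds yields

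$$\Pr(w\ne1)\le\frac1\Delta\sqrt{\frac{\ln K}m}+\frac{\mathbb ED_r}{2\Delta m}.\tag{15}$$

**Step 2: ending an audit.** Fix a challenger $i$ with $1\in\{w,i\}$. At any time in the current audit, let $n$ be the number of its probes so far. Let $S$ be arm 1's reported wins minus losses in these probes. Let $D\le D_r$ be twice the number of flips plus $4/K$ times the number of tampered rounds so far in the audit. We claim that

$$M=\exp(\Delta^2n-\Delta S-\Delta D)$$

is a supermartingale starting at 1.

A flip lowers $S$ by at most 2 and raises $D$ by 2, so it cannot increase $M$. Let $X,\bar X\in\{\pm1\}$ be arm 1's result for this pair before and after tampering. Put $\phi(z)=1-\pi_i+\pi_ie^{\Delta^2-\Delta z}$. Since $\mathbb EX\ge2\Delta$, Hoeffding's lemma gives $\mathbb E\phi(X)\le1$. Also,

$$\phi(-1)/\phi(1)\le1+\pi_i(e^{2\Delta}-1)\le e^{4\Delta/K}.$$

Hence $\phi(\bar X)e^{-4\Delta c_t/K}\le\phi(X)$, which proves the claim.

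Suppose that $w=1$ and the audit ends. Then some challenger has $n\ge m$ and $S\le0$. So either $D_r>\Delta m/2$, or that challenger has $M\ge e^{\Delta^2m/2}$. Markov's and Ville's inequalities give

$$\Pr(w=1\text{ and the audit ends})\le Ke^{-\Delta^2m/2}+\frac{2\,\mathbb ED_r}{\Delta m}.\tag{16}$$

Suppose instead that $w\ne1$. Take $i=1$, and stop at the end of the audit or at round $T$, whichever comes first. If $n>m$, the audit survived probe $n-1\ge m$, so $S\le0$ after probe $n$. Then $\Delta^2n-\Delta D_r\le\ln M\le M$. By optional stopping,

$$\mathbb E[n\,\mathbb 1\{w\ne1\}]\le m+\Delta^{-2}+\mathbb ED_r/\Delta.\tag{17}$$

**Step 3: total nomination length.** Let $m^*=64\ln K/\Delta^2$. For $m_r\ge m^*$, (15) and (16) imply

$$m_{r+1}\Pr(E_{r+1})\le\tfrac12m_r\Pr(E_r)+6\,\mathbb ED_r/\Delta.$$

The sum $U=\sum_rm_r\Pr(E_r)$ has finitely many nonzero terms. The terms up to the first $r$ with $m_r\ge m^*$ total at most $4m^*$. Summing the recursion therefore gives

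$$U\le8m^*+12(2A+4C/K)/\Delta.\tag{18}$$

Nomination contributes at most $2KU$ to the expected regret.

**Step 4: wrong incumbent and $\pi_1=1/K$.** The expected number of such audit rounds is at most $K$ times the expected number of probes of arm 1. The expected number of phases is at most $2\log_2(1/\Delta)+\Delta^2U$. So (17) bounds the expected number of these rounds by

$$2KU+\frac{2K\log_2(1/\Delta)}{\Delta^2}+\frac{2KA+4C}\Delta.\tag{19}$$

**Step 5: wrong incumbent and $\pi_1<1/K$.** Let $b$ equal $a$ minus the number of flips made so far. For each $w\ne1$, define

$$\psi_w(\theta)=(1+\theta)^{x_{w1}-A+b}(1-\theta)^{y_{w1}+A-b},\qquad\Phi_w=\int_0^{\bar\theta}\psi_w(\theta)\,d\theta.$$

Initially $\Phi_w\le1$. A flip lowers $b$ by one, which multiplies $\psi_w$ by $(1-\theta)/(1+\theta)$. It also turns at most one loss into a win, which multiplies $\psi_w$ by at most the reciprocal. Flips therefore never increase $\Phi_w$.

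Apart from flips, $\Phi_w$ changes only when $w$ is the incumbent and arm 1 is probed. With $\bar X$ as in Step 2, the change is $-\bar XW'$, where $W'=\int_0^{\bar\theta}\theta\psi_w(\theta)\,d\theta$. Writing $W=W(x_{w1},y_{w1})$, we have

$$W\le W'\le e^{sa}W,\qquad\pi_1W\le1,\qquad\bar X\ge X-2c_t.$$

In an audit round with incumbent $w$, the conditional expected change of $\Phi_w$ is thus at most

$$-2\Delta\,\pi_1W+2e^{sa}\,\mathbb E[c_t\mid\text{past}].$$

When $\pi_1<1/K$, we have $\pi_1W=1$. Since $\sum_{w\ne1}\Phi_w$ is nonnegative and starts below $K$, the expected number of these rounds is at most

$$(K+2e^{sa}C)/(2\Delta).\tag{20}$$

**Step 6: correct incumbent.** Only probes incur regret here, and each costs 1. Fix $i\ne1$, and define

$$h(\theta)=(x_{1i}-A)\ln(1+\theta)+(y_{1i}+A)\ln(1-\theta),\qquad h=h(\theta_i),\qquad u_i=\ln\frac{1+\theta_i}{1-\theta_i}\le s.$$

If $h\ge2$, then $x_{1i}>A$, so $h(\cdot)$ is concave with $h(0)=0$. On $[(1-1/h)\theta_i,\theta_i]$ we then have $h(\theta)\ge h-1$ and $\theta\ge\theta_i/2$. This gives

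$$W(x_{1i},y_{1i})\ge\theta_i^2e^h/(2eh).$$

Since $2\le\ell_i\le2L_i$, it follows that $h\ge\ell_i$ implies $W\ge T$, and hence $\pi_i\le1/T$. The expected number of probes of $i$ made while $h\ge\ell_i$ is therefore at most 1. Each probe raises $h$ by at most $\ln2$, so $\mathbb Eh\le\ell_i+2$ after round $T$.

Initially $h=-Au_i$. By (3), a probe evaluated with nature's outcome adds $d_s(p_{1i})$ to $h$ in expectation. An altered outcome lowers this increment by at most $u_i$. The expected number of altered probes of $i$ is at most $A+C/K$. The total number $n_i$ of probes of $i$ under incumbent 1 thus satisfies

$$\mathbb En_i\le\frac{\ell_i+2+u_i(2A+C/K)}{d_s(p_{1i})}.\tag{21}$$

If $\Delta_i\le\frac14$, then $u_i\le\min\{s,8\Delta_i\}$. Otherwise we use $u_i\le s$. In both cases (4) gives $u_i/d_s(p_{1i})\le4\max\{1,s\}/\Delta_i$.

The expected regret is at most $2KU$, plus twice the sum of (19) and (20), plus the sum of (21) over $i\ne1$. Substituting (18) completes the proof. □

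### E. Proof of Corollaries IV.2 and IV.3

For Corollary IV.2, apply Theorem IV.1 with $a=0$ or with $C=0$. We have $\ell_i=O(\ln T)$, and $d_1(p_{1i})\ge\Delta^2$ by (4). This gives the claim.

For the upper bound in Corollary IV.3, take $s=\min\{1,\ln(\lambda/(2c))/A\}$. Then $c(s+e^{sA})\le\lambda$. Since $\lambda\ge4c^2$, we also have $1/s\le1+2A/\ln\lambda$. The hypotheses imply $A\le T$ and $K/\Delta\le T$, so $\ell_i=O(\ln T)$. By (4),

$$\frac1{d_s(p_{1i})}\le\frac2{\Delta s}+\frac1{2\Delta^2}.$$

All terms of Theorem IV.1 that do not involve $C$ are therefore $O(B^\circ)$.

For the lower bound, suppose (8) holds with $B\le B^\circ$. Then it also holds with $B^\circ$. In Theorem III.2, applied with $B^\circ$, we have $\Gamma\ge\frac\gamma4\ln T-O(1)\ge\frac\gamma8\ln T$. Hence $B\ge R_0(\mathbf P^\circ)=\Omega(\gamma B^\circ)$. □

### F. Proof of Theorem IV.4

Constants in this proof may depend on $\mathbf P$, and $\Delta=\min_i\Delta_i$. By (6) and (9),

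$$A+\ln\lambda+\sqrt{\ln T}=o(V_s\ln T),\qquad V_s=O(A),\qquad\ell_i=(1+o(1))\ln T.$$

Theorem IV.1 then shows that CEA has expected regret $O(V_s\ln T+\lambda C)$ under every $A$-attack.

*The learner.* Put $k_0=\lceil\sqrt{\ln T}\rceil$ and $k_1=\lceil A\ln^2T\rceil$.

1. Compare every pair $k_0$ times. If the empirical matrix has no Condorcet winner, go to stage 3. Otherwise let $w$ be its winner. For $i\ne w$, let $j(i)$ attain the minimum in (5) for the empirical matrix, with $w$ in the role of arm 1.
2. Run one audit with incumbent $w$, in which a probe of $i$ compares $j(i)$ with $i$. The counters $x$ and $y$ record the wins of $j(i)$ and of $i$, respectively. End the audit only when the total number of probes reaches $k_1$.
3. Run a fresh copy of CEA.

*Robustness.* Stage 1 and the probes of stage 2 cost $O(k_1)$. Suppose $w\ne1$. Stage 2 has at most $Kk_1$ rounds with $\pi_1=1/K$ in expectation. Step 5 of Appendix D applies to the pair $(j(1),1)$, because arm 1 beats every arm by at least $\Delta$. It bounds the expected number of other rounds of stage 2 by $O(1+\lambda C)$.

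Conditionally on the past, stage 3 faces an $A$-attack. The total expected regret is thus $O(k_1+\lambda C)$, so the learner is $\lambda$-robust. Without attack, the bound $O(k_1)$ also holds conditionally on any outcome of stage 1.

*Clean regret.* Let $\mathcal E$ be the event that all estimates from stage 1 have error at most $k_0^{-1/3}$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le K^2e^{-2k_0^{1/3}}$. The event $\mathcal E^c$ therefore contributes $O(k_1)\Pr(\mathcal E^c)=o(A)$.

By (3), the derivative of $d_s(p)$ on $(\frac12,1)$ is $\min\{s,\ln(p/(1-p))\}$. Increments of $d_s$ are therefore bounded both by $s$ times the increment of $p$ and by the increment of $\mathrm{kl}(p,\frac12)$. So the functions $d_s/\min\{1,s\}$, $s>0$, are uniformly equicontinuous on $[0,1]$. Also, $1/\kappa_i\ge\Delta^2\min\{1,s\}$ by (4). On $\mathcal E$, for large $T$, it follows that

$$w=1,\qquad p_{j(i)i}>\tfrac12,\qquad \frac{r_{j(i)}}{d_s(p_{j(i)i})}\le(1+o(1))\kappa_i.$$

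The proof of (21) applies to the pair $(j(i),i)$. Since $Au_i\le\ln\lambda=o(\ln T)$, arm $i$ is probed at most $(1+o(1))\ln T/d_s(p_{j(i)i})$ times in expectation. Given $\mathcal E$, stage 2 thus costs at most $(1+o(1))V_s\ln T$.

The expected number of probes in stage 2, given $\mathcal E$, is $O(A\ln T)=o(k_1)$. By Markov's inequality, stage 3 is then reached with probability $o(1)$, and so it contributes $o(V_s\ln T)$. Stage 1 costs $O(\sqrt{\ln T})$. This proves the upper bound, and Theorem III.3 gives equality. □

### G. Proof of Proposition V.1

Let $B$ be the learner's worst-case expected regret, and put $t_0=\lfloor4B+A\rfloor+1$. In the base instance, arm 1 always pays $\frac12$, the other arms pay 0, and there is no attack.

Fix $i\ne1$ and $t\ge t_0$ with $4t\le T$. In the alternative instance, arm $i$ pays 1 after round $t$. The attacker reports 0 for the first $A$ pulls of $i$ after round $t$.

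Let $\alpha$ be the probability that $i$ is pulled at most $A$ times in $(t,4t]$. It is the same in both instances, because the observations agree until pull $A+1$ has been made. Comparing the learner with arm $i$ in the alternative gives

$$B\ge\alpha\,\frac{3t-A}2-\frac t2.$$

If $\alpha\ge\frac12$, this forces $t\le4B+A$, a contradiction. So in the base instance, arm $i$ is pulled at least $A/2$ times in $(t,4t]$ in expectation, and each pull costs $\frac12$. Summing over $i$ and over $t=t_0,4t_0,16t_0,\dots$ yields

$$B\ge\frac{(K-1)A}4\,\big\lfloor\log_4(T/t_0)\big\rfloor.$$

Let $z=T/(KA)$. If $B>KA\ln z$, we are done. Otherwise $T/t_0\ge z/(4\ln z+2)\ge\sqrt z$ for large $z$, and the last display gives $B=\Omega(KA\ln z)$. □
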